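# How Much PAIN? Path-Length Lower Bounds on 3-Isoregular Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Short paths separate many strongly regular graphs in benchmarks. This has raised the question of what path-based graph neural networks can do on strongly regular and $k$-isoregular graphs. We prove worst-case lower bounds that hold even for vertex-transitive 3-isoregular graphs. For $n=4^m$, we exhibit $2^{(1-o(1))\sqrt n}$ non-isomorphic such graphs of order $n$ with identical parameters, and classify them up to isomorphism. To tell all of them apart, PATH-WL without marking needs paths of length $\Omega(n^{1/4}/\sqrt{\log n})$, for any number of iterations. With marked neighbors, it needs length $\Omega(\log^3 n/\log\log n)$ when $n$ is a power of 16. The second bound holds for counts of arbitrary subgraphs with that many edges, and for subgraph counts it is tight on our family. Both bounds exceed the logarithmic Weisfeiler-Leman dimension of strongly regular graphs. We also prove a trade-off between order and path length for a higher-order version of the test.

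## 1 Introduction

We study how long paths must be before a graph neural network (GNN) can use them to distinguish highly regular graphs. Graziani et al. [1] introduced the color refinement algorithm PATH-WL and the corresponding network PAIN, both of which aggregate over paths instead of neighbors. They observed that paths of length 7 separate the Rook and Shrikhande graphs, and that length 4 suffices if the neighbors of the starting node are marked. Related models are similarly successful on strongly regular benchmarks [2, 3, 4]. They proposed to formalize this power on strongly regular graphs and to extend the study to $k$-isoregular graphs.

The closest results concern the Weisfeiler-Leman (WL) hierarchy. Strongly regular graphs of order $n$ can require WL dimension $\Omega(\log n)$, and dimension $O(\log n)$ always suffices [5, 6, 7]. Since a path of length $l$ involves only $l+1$ nodes, this gives a lower bound of order $\log n$ on the path length, and the comparison cannot give more. Moreover, the Latin square graphs of [5] are not 3-isoregular. Graphs with that much regularity have been scarce. The large family of Brouwer, Ihringer and Kantor [8] has at least $\lfloor n^{1/6}\rfloor!$ members of order at most $n$, but it is built for the weaker 4-vertex condition. To our knowledge, it was open whether a constant path length distinguishes all 3-isoregular graphs.

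**Main contributions.** We show that a classical family of Cayley graphs contains $2^{(1-o(1))\sqrt n}$ non-isomorphic 3-isoregular graphs of order $n=4^m$, all satisfying the 5-vertex condition (Section 3). On this family, we prove the following for large $n$, where the last two results require $n$ to be a power of 16.

- Without marking, PATH-WL needs path length $\Omega(n^{1/4}/\sqrt{\log n})$. This is exponentially larger than the dimension that WL needs (Theorem 4.1).
- With marking, it needs length $\Omega(\log^3 n/\log\log n)$. For general subgraph counts, this order of edges is necessary and sufficient (Theorems 4.2 and 3.5).
- A test that combines paths of length $l$ with colors on $k$-tuples fails whenever $k\le\delta\log n$ and $k(l+1)\le\delta\log^2 n$, for an absolute constant $\delta>0$ (Theorem 4.4).

We also give a pair on 256 nodes that defeats the path lengths used in [1] (Section 5). We do not decide whether paths of unbounded length distinguish all strongly regular graphs.

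## 2 Preliminaries

**Graph theory.** Graphs are finite, simple and undirected, with constant node features. Logarithms are binary. A **path** of length $j$ is a sequence of $j+1$ distinct nodes in which consecutive nodes are adjacent. The **atomic type** $\operatorname{atp}(\bar u)$ of a tuple records the equalities and adjacencies among its entries.

A graph is **$k$-isoregular** if the number of common neighbors of a set of at most $k$ nodes depends only on the isomorphism type of the subgraph that the set induces. The case $k=2$ is **strong regularity**. A graph satisfies the **$t$-vertex condition** if the number of ways to extend two distinct nodes to a $t$-tuple of distinct nodes of a given atomic type depends only on whether the two nodes are adjacent.

For graphs of equal order, we write $G\equiv_E G'$ if every graph with at most $E$ edges occurs equally often in $G$ and $G'$ as a subgraph, not necessarily induced.

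**Path-based tests.** We recall the test of [1].

**Definition 2.1** (PATH-WL). *All nodes start with the same color. In each iteration, the new color of $v$ is an injective hash of the multiset of color sequences of all paths of length at most $l$ starting at $v$. With the **marking neighbors strategy** (MNS), each entry of a sequence also records whether its node is adjacent to $v$. Two graphs are distinguished if their multisets of colors differ at some iteration.*

PAIN computes a function of these colors, so lower bounds for the test apply at every depth and width. Our graphs have diameter two. Hence MNS carries the same information as the distances to the starting node used in [2, 3].

**Lemma 2.2.** *Let $G,G'$ be vertex-transitive graphs of order $n$.*

1. *If they have equally many paths of each length $j\le l$, then PATH-WL with length $l$ does not distinguish them.*
2. *If $G\equiv_{2l-1}G'$, then PATH-WL with MNS and length $l$ does not distinguish them.*

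*Proof.* Suppose that all nodes of both graphs have one common color. The next color of $v$ then records only how many paths of each length, or with each sequence of marks, start at $v$. By transitivity, each such number is a $1/n$ fraction of the total in the graph. If the totals agree, all nodes again receive one color, and induction applies.

For part 2, a marked path of length $j\ge1$ prescribes adjacency or non-adjacency on $2j-1$ pairs. Inclusion-exclusion over the non-adjacent pairs expresses its total through counts of subgraphs with at most $2j-1$ edges. □

**Boolean functions.** Every $h:\mathbb F_2^m\to\mathbb F_2$ is a unique multilinear polynomial. The coefficient of $\prod_{i\in I}x_i$ is the sum of $h$ over the span of the unit vectors $e_i$, $i\in I$. We call $h$ **cubic** if its degree is at most three. A nonzero cubic function is nonzero on at least one eighth of its domain [23].

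## 3 Why isoregular graphs can be hard

A vertex-transitive graph gives PATH-WL nothing to refine, so the test is reduced to a list of counts. We therefore look for many vertex-transitive 3-isoregular graphs whose subgraph counts we can control.

### 3.1 A large family of 3-isoregular graphs

**Definition 3.1.** *Let $m\ge2$ and $n=4^m$. Let $\mathcal G_m$ be the set of functions $g:\mathbb F_2^m\to\mathbb F_2$ with $g(0)=0$, and put*
$$f_g(x,y)=x\cdot y+g(x).$$
*The graph $\Gamma_g$ has node set $\mathbb F_2^m\times\mathbb F_2^m$, and $u,v$ are adjacent if $f_g(u+v)=1$. We write $H_{uv}=(-1)^{f_g(u+v)}$.*

The $f_g$ are Maiorana-McFarland bent functions [13], whose Cayley graphs are known to be strongly regular [14]. For $m=2$ we obtain the Rook graph. Taking $g(x)=1$ for all $x\ne0$ gives the graphs of Ivanov [9] and Brouwer, Ivanov and Klin [10], whose higher regularity was studied in [11, 12]. We show that this regularity holds for *every* $g$. The reason is the last identity below, which is the star-triangle relation from the theory of spin models [15].

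**Lemma 3.2.** *For all nodes $u_1,u_2,u_3$, not necessarily distinct,*
$$\sum_w H_{u_1w}=\sqrt n,\qquad \sum_w H_{u_1w}H_{u_2w}=n\,[u_1=u_2],$$
$$\sum_w H_{u_1w}H_{u_2w}H_{u_3w}=\sqrt n\,H_{u_1u_2}H_{u_1u_3}H_{u_2u_3}.$$

*Proof.* Write $u_i=(x_i,y_i)$ and $w=(x,y)$. Summing over $y$ gives
$$\sum_w\prod_{i=1}^tH_{u_iw}=2^m\sum_{x:\;tx=x_1+\dots+x_t}(-1)^{\sum_i\left((x+x_i)\cdot y_i+g(x+x_i)\right)}.$$
For $t=1$, only $x=x_1$ contributes. For $t=2$, we need $x_1=x_2$. The terms in $g$ then cancel, and the sum over $x$ vanishes unless $y_1=y_2$. For $t=3$, only $x=x_1+x_2+x_3$ contributes. Then $x+x_i$ is the sum of the other two $x_j$, and the exponent equals $\sum_{i<j}f_g(u_i+u_j)$. □

**Theorem 3.3.** *Every $\Gamma_g$ is vertex-transitive and 3-isoregular, with parameters that depend only on $n$. It also satisfies the 5-vertex condition.*

*Proof.* Translations are automorphisms. Distinct nodes $u_1,\dots,u_t$ have $\sum_w\prod_i(1-H_{u_iw})/2$ common neighbors. By Lemma 3.2, for $t=1,2,3$ this number is
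$$\frac{n-\sqrt n}{2},\qquad\frac{n-2\sqrt n}{4},\qquad\frac{n-3\sqrt n-(-1)^e\sqrt n}{8},$$
where $e$ is the number of edges among the three nodes. The 5-vertex condition is proved in Appendix A.1. □

### 3.2 The discriminative power of subgraph counts

Let $F$ be a graph and let $x$ map its nodes to a vector space over $\mathbb F_2$. For an edge $e=vw$, put $x_e=x_v+x_w$. We call $x$ **harmonic** if $\sum_{e\ni v}x_e=0$ at every node $v$. Define the **signed count**
$$Z_F(g)=\sum_{u:V(F)\to V(\Gamma_g)}\ \prod_{vw\in E(F)}H_{u_vu_w}.$$

**Lemma 3.4.** *We have $\Gamma_g\equiv_E\Gamma_{g'}$ if and only if $Z_F(g)=Z_F(g')$ for all $F$ with at most $E$ edges. Moreover,*
$$Z_F(g)=2^{m|V(F)|}\sum_{\substack{x:V(F)\to\mathbb F_2^m\\ \text{harmonic}}}(-1)^{\sum_e g(x_e)}.\tag{1}$$

*Proof.* The adjacency matrix has entries $(1-H_{uv})/2$. Thus signed counts and homomorphism counts are linear combinations of each other, taken over spanning subgraphs of $F$. Homomorphism counts and injective homomorphism counts are linear combinations of each other, taken over quotients of $F$. Neither operation increases the number of edges.

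For (1), write $u_v=(x_v,y_v)$. The exponent of $-1$ is $\sum_v y_v\cdot\sum_{e\ni v}x_e+\sum_e g(x_e)$. Now sum over all $y_v$. □

**Theorem 3.5** (Classification). *There is an absolute constant $C$ such that the following are equivalent for $g,g'\in\mathcal G_m$:*

1. *$\Gamma_g$ and $\Gamma_{g'}$ are isomorphic;*
2. *$\Gamma_g\equiv_E\Gamma_{g'}$ for $E=Cm^3/\log m$;*
3. *$g'+g\circ R$ is cubic for some invertible matrix $R$.*

*Proof sketch.* The sums of $g$ over 4-dimensional subspaces determine $g$ up to a cubic function. We encode linear circuits as graphs $F$ for which (1) evaluates such sums, and show that $m^2+1$ sums at a time are enough. The full proof is in Appendix A.2. □

**Corollary 3.6.** *At most $2^{m^3}$ functions in $\mathcal G_m$ give the same graph up to isomorphism. Hence the family contains at least $2^{\sqrt n-1-m^3}$ non-isomorphic graphs.*

*Proof.* There are at most $2^{m^2}$ matrices $R$, and there are $2^{(m^3+5m)/6}$ cubic functions in $\mathcal G_m$. The product is at most $2^{m^3}$, while $|\mathcal G_m|=2^{\sqrt n-1}$. □

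## 4 PATH-WL on 3-isoregular graphs

We begin with unmarked paths, for which failure is typical in our family.

**Theorem 4.1** (Unmarked paths). *Let $n=4^m$ and $1\le l\le n^{1/4}/(2\sqrt{\log n})$. For all but a $2^{1-\sqrt n/4}$ fraction of $g\in\mathcal G_m$, the family contains at least $2^{\sqrt n/4-m^3}$ pairwise non-isomorphic graphs that PATH-WL with length $l$ does not distinguish from $\Gamma_g$.*

*Proof.* For each $j=1,\dots,l$, record the number of paths of length $j$ starting at the node $0$, and the number of those that end in a neighbor of $0$. Both numbers are less than $n^j$. There are therefore at most $n^{l(l+1)}\le 2^{\sqrt n/2}$ records.

At most $2^{3\sqrt n/4}$ functions have a record shared by fewer than $2^{\sqrt n/4}$ functions. For every other $g$, apply Corollary 3.6 and Lemma 2.2 to the functions with the same record. □

The record includes the cycle counts. By the same induction as in Lemma 2.2, the theorem also holds for the $r$-loopy WL test of [4] with $r<l$.

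**PATH-WL with MNS.** There are exponentially many sequences of marks, so the counting argument stops at logarithmic length. To go further, we hide a system of linear equations in $g$. The general idea goes back to Cai, Fürer and Immerman [16].

Let $m=2r$, so that $n=16^r$, and let $N=5r^2$. Fix distinct nonzero vectors $d_1,\dots,d_N\in\mathbb F_2^r$ and vectors $p_1,\dots,p_N\in\mathbb F_2^r$, chosen as in Lemma A.3. For $c\in\mathbb F_2^N$ and $a,b\in\mathbb F_2^r$, define
$$g_c(a,b)=\begin{cases}p_i\cdot b+c_i&\text{if }a=d_i,\\0&\text{if }a\notin\{d_1,\dots,d_N\}.\end{cases}\tag{2}$$
Let $\mathcal H_n$ be the set of graphs $\Gamma_{g_c}$.

**Theorem 4.2** (Marked paths). *There is a constant $\delta>0$ such that, for every sufficiently large power $n$ of 16, the set $\mathcal H_n$ contains at least $2^{(\log n)^2/16}$ non-isomorphic graphs, and all $G,G'\in\mathcal H_n$ satisfy*
$$G\equiv_E G'\qquad\text{for }E=\delta\,\frac{\log^3 n}{\log\log n}.$$
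*In particular, PATH-WL with MNS and length $l\le E/2$ distinguishes no two of them.*

*Proof sketch.* A term of (1) that depends on $c$ must contain a linear dependency among the matrices $p_id_i^{\top}$. For random vectors, every dependency has $\Omega(r^2)$ members. A fixed edge-labeled pattern can accommodate that many random vectors only with probability $2^{-\Omega(r^3)}$, and there are only $2^{O(E\log r)}$ labeled patterns. See Appendices A.3 and A.4 for the full proof. □

By Theorem 3.5, the bound on $E$ is optimal up to a constant factor for our family. By vertex-transitivity, it also applies to message passing with node features that count subgraphs of at most $E$ edges [22].

**Higher-order PATH-WL.** A $k$-dimensional version of PATH-WL is proposed in [1], without a definition. We consider the following one, in which every node of a path is described relative to $k$ anchor nodes.

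**Definition 4.3** ($(k,l)$-PATH-WL). *For a $k$-tuple $\bar u$, let $\chi^{(0)}(\bar u)=\operatorname{atp}(\bar u)$. At iteration $i$, the **view** of a node $w$ from $\bar u$ is*
$$\big(\operatorname{atp}(\bar u,w),\ \chi^{(i)}(\bar u[1\leftarrow w]),\dots,\chi^{(i)}(\bar u[k\leftarrow w])\big),$$
*where $\bar u[j\leftarrow w]$ has its $j$-th entry replaced by $w$. The color $\chi^{(i+1)}(\bar u)$ hashes $\chi^{(i)}(\bar u)$ together with the multiset of view sequences of all paths of length at most $l$ in the graph.*

For $l=0$, this is the folklore $k$-WL test. For $k=1$, it is at least as expressive as PATH-WL with MNS, because the atomic types reveal the marks and whether a path starts at the anchor.

**Theorem 4.4** (Order and length). *There is a constant $\delta>0$ such that, for every sufficiently large power $n$ of 16, $(k,l)$-PATH-WL distinguishes no two graphs of $\mathcal H_n$ whenever*
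$$1\le k\le\delta\log n\qquad\text{and}\qquad k(l+1)\le\delta\log^2 n.$$

*Proof sketch.* A matrix $P$ with $p_i^\top Pd_i=c_i+c_i'$ for all $i$ would give an isomorphism from $\Gamma_{g_c}$ to $\Gamma_{g_{c'}}$. A tuple depends on only $O(k)$ of these equations, and a path on $O(k(l+1))$ more. We solve the additional equations without changing the image of the tuple. The full proof is in Appendix A.5. □

The case $l=0$ extends the known logarithmic lower bound on the WL dimension from strongly regular to 3-isoregular graphs.

**Remark 4.5.** *No such bounds hold for $k$-isoregular graphs with $k\ge5$.* By Cameron [20], these are the disjoint unions of equal cliques, their complements, the 5-cycle and the $3\times3$ Rook graph. They are determined by their order, their degree $d$, and the number $\lambda$ of triangles on an edge. Each node starts $d(d-1)^2-d\lambda$ paths of length three, so length three separates them. For $k=4$, the only further examples known to us are the Schläfli and McLaughlin graphs and their complements; see [21].

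## 5 A concrete instance

Our bounds are asymptotic, and we have not optimized the constants. The following pair is small enough for a benchmark. Its second member is the graph of Ivanov [9].

**Proposition 5.1.** *Let $m=4$, let $g=0$, and let $g'(x)=1$ for all $x\neq0$. Then $\Gamma_g$ and $\Gamma_{g'}$ are non-isomorphic 3-isoregular graphs with parameters $SR(256,120,56,56)$, and $\Gamma_g\equiv_{14}\Gamma_{g'}$. Thus PATH-WL fails on them for $l\le14$, and with MNS for $l\le7$.*

*Proof.* On $\mathbb F_2^4$, a function is cubic exactly when its support has even size. Hence $g'$ is not cubic, and Theorem 3.5 gives non-isomorphism.

Let $F$ have at most 14 edges and let $x$ be harmonic. Some nonzero vector $z$ differs from every $x_e$. Changing the value of $g'$ at $z$ gives a cubic function $h\in\mathcal G_4$. With $\varphi$ from Lemma A.1,
$$\sum_e g'(x_e)=\sum_e h(x_e)=\sum_v\varphi(x_v)\cdot\sum_{e\ni v}x_e=0.$$
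Lemmas 3.4 and 2.2 finish the proof. □

**Time complexity.** Our graphs have degree about $n/2$, so enumerating paths at the lengths in Theorems 4.1 and 4.2 takes $n^{\Theta(l)}$ steps. With or without marking, this exceeds the time $n^{O(\log n)}$ in which WL distinguishes all strongly regular graphs [7].

## 6 Conclusion and Future Work

We showed that the success of short paths on strongly regular benchmarks does not extend to the whole class, even under 3-isoregularity, vertex-transitivity and the 5-vertex condition. In the worst case, unmarked paths need at least polynomial length, and marked paths need at least length $\Omega(\log^3 n/\log\log n)$.

Our matching upper bound concerns general subgraph counts on one family. We prove no upper bound on the path length for that family or for strongly regular graphs in general. It remains open whether polylogarithmic length suffices with marking, and whether any length suffices without it. The 4-isoregular case depends on whether further such graphs exist.

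## A Appendix

### A.1 The 5-vertex condition

As in Reichard's criterion [11], we reduce to patterns whose free nodes have high degree.

Fix distinct nodes $u_1,u_2,u_3$ of $\Gamma_g$. Let $F$ be a graph with three roots, placed at the $u_i$, and at most two free nodes. Let $Z$ be the sum, over all placements of the free nodes, of the product of $H$ over the edges of $F$. We claim that $Z$ depends only on $F$, $n$ and $\operatorname{atp}(u_1,u_2,u_3)$.

We use induction on the number of free nodes. The claim is clear if there are none. An isolated free node contributes a factor $n$. A free node of degree one, two or three is eliminated by Lemma 3.2. For degree two, this merges its neighbors, or gives $Z=0$ if both are roots. Loops and pairs of parallel edges can be deleted, since $H_{uu}=H_{uv}^2=1$.

The remaining case has two free nodes, adjacent to each other and to all roots. Place them at $(x,y)$ and $(x',y')$, and factor out the edges among the roots $u_i=(x_i,y_i)$. Summing over $y$ and $y'$ forces $x=x'=x_1+x_2+x_3$. All remaining terms of the exponent cancel, so the sum equals $n$. This proves the claim.

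The indicator of an adjacency pattern is a product of factors $(1\pm H_{uv})/2$. Distinctness is imposed by inclusion-exclusion, which only merges free nodes with other nodes. Hence the number of extensions of $(u_1,u_2,u_3)$ to five distinct nodes of a given atomic type depends only on $n$ and $\operatorname{atp}(u_1,u_2,u_3)$. Summing over $u_3$ and using strong regularity gives the 5-vertex condition. □

### A.2 Proof of Theorem 3.5

**Lemma A.1.** *For every cubic $h\in\mathcal G_m$ there is a map $\varphi:\mathbb F_2^m\to\mathbb F_2^m$ such that*
$$(x+x')\cdot(\varphi(x)+\varphi(x'))=h(x+x')\qquad\text{for all }x,x'.$$

*Proof.* By linearity, it suffices to treat monomials. For $x_1$ take $\varphi(x)=x_1e_1$, and for $x_1x_2$ take $\varphi(x)=x_2e_1$. For $x_1x_2x_3$ take $\varphi(x)=x_2x_3e_1+x_1x_3e_2+x_1x_2e_3$. With $z=x+x'$, the left side is then the sum of $z_1(x_2z_3+x_3z_2+z_2z_3)$ and its two cyclic shifts. The terms involving $x$ cancel in pairs, leaving $z_1z_2z_3$. □

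For a subspace $T$, write $h[T]=\sum_{z\in T}h(z)$. The **signature** of $h$ is the list of values $h[T]$ over all 4-dimensional subspaces.

A function with zero signature is cubic. Indeed, any subspace of dimension at least five is the symmetric difference of its three hyperplanes through a fixed subspace of codimension two. By induction, $h[T]=0$ whenever $\dim T\ge4$. Thus all coefficients of degree at least four vanish.

**Lemma A.2.** *Let $\mathcal T$ be a set of at most $m^2+1$ subspaces of $\mathbb F_2^m$ of dimension four. There are a graph $F$ with $O(m^3/\log m)$ edges and a number $\kappa>0$ such that, for all $g\in\mathcal G_m$,*
$$Z_F(g)=\kappa\sum_{A\in\mathbb F_2^{m\times m}}(-1)^{\sum_{T\in\mathcal T}(g\circ A)[T]}.$$

*Proof.* We first build a circuit. Start with a root $o$ of value $0$ and $m$ nodes of values $e_1,\dots,e_m$. A gate takes two or four distinct earlier nodes other than $o$, and creates a new node whose value is the sum of theirs.

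Using two-input gates, compute a basis of every $T\in\mathcal T$ by Lupanov's method [18]. Split the coordinates into $O(m/\log m)$ blocks of size at most $\lceil\log m\rceil$. Compute all nonzero vectors supported within one block, using at most $2m$ gates per block. Each basis vector then takes $O(m/\log m)$ further gates. Finally, apply one four-input gate to the basis of each $T$. There are $O(m^3/\log m)$ gates in total.

For a gate, let $S$ consist of its inputs, its output and $o$. Let $F$ contain the pairs that lie in an odd number of these sets. It has at most 15 edges per gate.

Since every $|S|$ is even, any map $x$ satisfies
$$\sum_{e\ni v}x_e=\sum_{S\ni v}\sigma_S,\qquad\text{where }\sigma_S=\sum_{w\in S}x_w.$$
If some $\sigma_S$ is nonzero, this sum is nonzero at the output of the last such gate. Hence $x$ is harmonic exactly when all $\sigma_S$ vanish. These are precisely the maps $x_v=x_o+A\operatorname{val}(v)$, with arbitrary $x_o$ and $A$.

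Modulo two, we can evaluate $\sum_e g(x_e)$ separately on the pairs of each $S$. For a two-input gate, the values are $0,z_1,z_2,z_1+z_2$. Each pairwise sum occurs twice, so the contribution is zero. For the gate of $T$, the values are $0,z_1,\dots,z_4,z_1+\dots+z_4$. Their 15 pairwise sums are the nonzero vectors of $T$, so the contribution is $(g\circ A)[T]$. Now apply (1). □

*Proof of Theorem 3.5.* The implication 1 ⇒ 2 is immediate.

For 3 ⇒ 1, the map $(x,y)\mapsto(Rx,R^{-\top}y)$ is an isomorphism from $\Gamma_{g\circ R}$ to $\Gamma_g$. For cubic $h\in\mathcal G_m$, the map $(x,y)\mapsto(x,y+\varphi(x))$ from Lemma A.1 is an isomorphism from $\Gamma_{g+h}$ to $\Gamma_g$.

For 2 ⇒ 3, we use a halving argument in the spirit of Müller's reconstruction bound [19]. Let $\mu(s)$ be the number of matrices $A$ for which $g\circ A$ has signature $s$, minus the corresponding number for $g'$. Suppose that $\mu\ne0$. Its support has at most $2^{m^2+1}$ elements.

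As long as several signatures of the support remain, choose a subspace on which they disagree and keep the smaller side. After choosing $T_1,\dots,T_j$ with $j\le m^2+1$, a single signature $s^*$ remains. Therefore
$$\sum_s\mu(s)\prod_{i=1}^j\frac{1+(-1)^{s(T_i)+s^*(T_i)}}2=\mu(s^*)\neq0.$$
Expanding the product gives a subset $\mathcal T\subseteq\{T_1,\dots,T_j\}$ with $\sum_s\mu(s)(-1)^{\sum_{T\in\mathcal T}s(T)}\ne0$. For large enough $C$, Lemmas A.2 and 3.4 contradict statement 2. Hence $\mu=0$.

Write $\approx$ for equality up to a cubic function. This relation is preserved by linear substitutions. Since $\mu=0$, there are matrices $A,A'$ with $g'\approx g\circ A$ and $g\approx g'\circ A'$. Choose $t\ge1$ such that $Q=(AA')^t$ is idempotent. Then $g\approx g\circ Q$ and $g'\approx g\circ(QA)$.

The identity $QA\cdot A'(AA')^{t-1}=Q$ shows that $QA$ and $Q$ have the same column space. Thus $QA=QR$ for some invertible $R$, and $g'\approx(g\circ Q)\circ R\approx g\circ R$. □

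### A.3 Choosing the vectors

For $X\subseteq\{1,\dots,N\}$, put $M_X=\sum_{i\in X}p_id_i^\top$.

A **labeled pattern** is a graph $F$ with a map $\lambda:E(F)\to\{0,1,\dots,N\}$. Its **odd set** $X$ consists of the labels $i\ge1$ that are used an odd number of times. Consider the harmonic maps $z:V(F)\to\mathbb F_2$ for which $z_e$ is constant on each class $\lambda^{-1}(i)$ with $i\ge1$. Reading off these constants for $i\in X$ gives a subspace $K\subseteq\mathbb F_2^X$, which depends only on $F$ and $\lambda$.

We call the labeled pattern **active** if, for every coordinate $t\le r$,
$$(d_i[t])_{i\in X}\in K\qquad\text{and}\qquad(p_i[t])_{i\in X}\in K^\perp.$$

**Lemma A.3.** *Let $B=r^2/400$ and $E_0=\lfloor r^3/(4000\log r)\rfloor$. For large $r$, the vectors $d_i,p_i$ can be chosen so that:*

- **(R)** *every nonempty $X$ with $|X|\le B$ satisfies $\operatorname{rank}M_X>\frac12\min(|X|,r)$;*
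- **(S)** *no active labeled pattern with at most $E_0$ edges has an odd set larger than $B$.*

For sets of size one and two, (R) shows that the $d_i$ are nonzero and distinct.

*Proof.* Choose all vectors independently and uniformly. We use the following bound: $q$ uniform vectors in $\mathbb F_2^\nu$, where $t<q\le\nu$, have rank at most $t$ with probability at most $2^{q-(q-t)(\nu-t)}$. It holds because some $t$ of the vectors must span all the others.

Fix a nonempty $X$ and let $q=\min(|X|,r)$. The matrix with columns $d_i$, $i\in X$, has rank at most $3q/4$ with probability at most $2^{q-qr/16}$. Condition on this matrix, and suppose that its rank is $\rho>3q/4$. The column space of $M_X$ is then spanned by $\rho$ independent uniform vectors of $\mathbb F_2^r$. Its dimension is at most $q/2$ with probability at most $2^{q-qr/8}$. For large $r$, the set $X$ thus violates (R) with probability at most $2^{-qr/20}$.

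There are at most $(eN/B)^B=(2000e)^{r^2/400}\le2^{r^2/30}$ sets of size at most $B$. So (R) fails with probability at most
$$\sum_{j=1}^{r}\big(N2^{-r/20}\big)^j+2^{r^2/30-r^2/20}=o(1).$$

For (S), fix a labeled pattern. The $2r$ vectors in the definition of activity are independent and uniform in $\mathbb F_2^X$, and $|K||K^\perp|=2^{|X|}$. The pattern is therefore active with probability exactly $2^{-r|X|}$.

Isolated nodes are irrelevant. A pattern with between one and $E_0$ edges can thus be described by a list of $E_0$ labeled pairs from $\{1,\dots,2E_0\}$, with repetitions allowed. For large $r$, the number of lists is at most
$$\big(4E_0^2(N+1)\big)^{E_0}\le2^{9E_0\log r}\le2^{9r^3/4000}.$$
Each pattern with $|X|>B$ is active with probability at most $2^{-10r^3/4000}$. Hence (S) also fails with probability $o(1)$. □

### A.4 Proof of Theorem 4.2

**Non-isomorphism.** For $c\ne c'$, the function $g_c+g_{c'}$ is nonzero, and its support has density at most $N/2^r<1/8$. It is therefore not cubic. By Theorem 3.5, at most $2^{m^2}=2^{4r^2}$ of the $2^{5r^2}$ vectors $c$ give the same graph up to isomorphism. This leaves at least $2^{r^2}=2^{(\log n)^2/16}$ classes.

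**Subgraph counts.** Let $F$ have at most $E_0$ edges. In (1), write $x=(a,b)$, where $a$ and $b$ range independently over the harmonic maps into $\mathbb F_2^r$.

Fix $a$. Label an edge $e$ by $i$ if $a_e=d_i$, and by $0$ if there is no such $i$. Let $X$ be the odd set of this labeling $\lambda$, and put $p_0=0$. By (2), the contribution of $a$ to the sum in (1) is
$$(-1)^{\sum_{i\in X}c_i}\sum_{b\text{ harmonic}}(-1)^{\sum_e p_{\lambda(e)}\cdot b_e}.$$
The inner sum does not depend on $c$. It vanishes unless
$$\sum_e z_e\,p_{\lambda(e)}=0\quad\text{for every harmonic }z:V(F)\to\mathbb F_2.\tag{3}$$

Assume (3). If $z_e$ has constant value $\zeta_i$ on each class $\lambda^{-1}(i)$ with $i\ge1$, then (3) reads $\sum_{i\in X}\zeta_ip_i=0$. Thus $(p_i[t])_{i\in X}\in K^\perp$ for all $t$. The $t$-th coordinate of $a$ is such a map $z$, with $\zeta_i=d_i[t]$. Thus $(d_i[t])_{i\in X}\in K$ for all $t$.

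It follows that the labeled pattern is active and that $M_X=0$. Property (S) gives $|X|\le B$, and then (R) gives $X=\emptyset$.

Every contribution is therefore independent of $c$, and so is $Z_F(g_c)$. Since $r=(\log n)/4$, Lemmas 3.4 and 2.2 complete the proof. □

### A.5 Proof of Theorem 4.4

The argument follows the expansion method for linear systems [17], with matrix rank in place of the number of variables. For small enough $\delta$, the hypotheses imply
$$4(k+1)\le r,\qquad(l+1)(8k+9)\le B.\tag{4}$$

Fix $c,c'$, and let $G=\Gamma_{g_c}$ and $G'=\Gamma_{g_{c'}}$. Write a node as $u=(a,b,\alpha,\beta)$, with $x=(a,b)$ and $y=(\alpha,\beta)$. We call $(a,\beta)$ its **shadow**.

**Local isomorphisms.** For an $r\times r$ matrix $P$, define
$$\Phi_P(a,b,\alpha,\beta)=(a,\ b+Pa,\ \alpha+P^\top\beta,\ \beta).$$
This linear bijection preserves shadows and the form $x\cdot y=a\cdot\alpha+b\cdot\beta$.

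We say that $P$ **fits** a set $Y\subseteq\{1,\dots,N\}$ if $p_i^\top Pd_i=c_i+c_i'$ for all $i\in Y$. A pair of nodes **uses** $i$ if their $a$-components sum to $d_i$. By (2), if $P$ fits $Y$ and a pair uses no index outside $Y$, then the pair is adjacent in $G$ exactly when its image under $\Phi_P$ is adjacent in $G'$.

**Closures.** Let $\bar u$ have at most $k+1$ entries, with shadows $(a_j,\beta_j)$. Define the space of matrices
$$W(\bar u)=\Big\{\sum_j\big(s_ja_j^\top+\beta_jt_j^\top\big):s_j,t_j\in\mathbb F_2^r\Big\}.$$
Its members have rank at most $2(k+1)$.

Call $X$ **tied** to $\bar u$ if $|X|\le B$ and $M_X\in W(\bar u)$. By (R) and (4), a tied set has fewer than $4(k+1)$ elements. The symmetric difference of two tied sets thus has size at most $B$, and is tied again. So the tied sets form a vector space.

Let $\operatorname{cl}(\bar u)$ be their union. Each of its elements lies in exactly half of the tied sets, so averaging gives $|\operatorname{cl}(\bar u)|\le8(k+1)$. The closure depends only on the shadows, and cannot grow when entries are removed. By (R), the empty tuple has empty closure.

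If two entries of $\bar u$ use $i$, then $p_id_i^\top\in W(\bar u)$, so $i\in\operatorname{cl}(\bar u)$. Consequently,
$$P\text{ fits }\operatorname{cl}(\bar u)\quad\Longrightarrow\quad\operatorname{atp}_G(\bar u)=\operatorname{atp}_{G'}(\Phi_P\bar u).\tag{5}$$

**Lemma A.4.** *If $P$ fits $\operatorname{cl}(\bar u)$ and $|Y|\le B$, then some $P'$ fits $Y$ and satisfies $\Phi_{P'}\bar u=\Phi_P\bar u$.*

*Proof.* Let $\langle\cdot,\cdot\rangle$ be the entrywise inner product of matrices, so that $\langle st^\top,P\rangle=s^\top Pt$. Consider the linear system
$$\langle M,P'\rangle=\langle M,P\rangle\quad(M\in W(\bar u)),\qquad\langle p_id_i^\top,P'\rangle=c_i+c_i'\quad(i\in Y).$$
If it is inconsistent, some $X\subseteq Y$ has $M_X\in W(\bar u)$ and $\langle M_X,P\rangle\neq\sum_{i\in X}(c_i+c_i')$. But this $X$ is tied to $\bar u$, so $P$ fits it, a contradiction.

A solution fits $Y$. It also satisfies $P'a_j=Pa_j$ and $P'^\top\beta_j=P^\top\beta_j$ for all $j$, as required. □

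**Colors.** We prove by induction on $i$ that, for every $k$-tuple $\bar u$ and every $P$ fitting $\operatorname{cl}(\bar u)$,
$$\chi_G^{(i)}(\bar u)=\chi_{G'}^{(i)}(\Phi_P\bar u).\tag{6}$$
The case $i=0$ is (5).

For the step, fix $j\le l$ and partition all node sequences $(w_0,\dots,w_j)$ by their sequences of shadows. For one class, let $Y$ be the union of the sets $\operatorname{cl}(\bar u,w_t)$, together with the indices used by consecutive nodes. This set depends only on the class, and $|Y|\le(l+1)(8k+9)\le B$.

Choose $P'$ for this class by Lemma A.4. Applied entrywise, $\Phi_{P'}$ permutes the class. It preserves distinctness, and both adjacency and non-adjacency of consecutive nodes. Hence it maps the paths of $G$ in the class bijectively to the paths of $G'$ in the class.

Moreover, $P'$ fits $\operatorname{cl}(\bar u,w_t)$, and therefore the closure of every $\bar u[s\leftarrow w_t]$. By (5) and the induction hypothesis, the view of $w_t$ from $\bar u$ equals the view of $\Phi_{P'}w_t$ from $\Phi_{P'}\bar u=\Phi_P\bar u$. Taking all classes and lengths together, the multisets of view sequences agree. This proves (6) for $i+1$.

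Finally, partition the $k$-tuples by their shadows. For each class, Lemma A.4 applied to the empty tuple gives a matrix $P$ that fits the common closure of its tuples. The map $\Phi_P$ permutes the class and preserves colors by (6). Thus $G$ and $G'$ have the same multiset of colors at every iteration. □
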